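\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{How many unknown clocks can a time-changed L\'evy model have?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belomestny (2011) showed that a L\'evy process with $d\ge2$ independent components can be estimated from low-frequency data when all components run on one unknown, independent clock with known mean. We determine how far the assumption of a single clock can be relaxed, for components that are not deterministic. If no clock is a lattice variable with an atom at zero, the model is identifiable as soon as every clock is an unknown linear combination of the others, and this condition cannot be dropped. Thus $d-1$ latent clocks with unknown loadings and arbitrary dependence are admissible, while $d$ are not. For unrestricted clocks we characterize the linear structures that guarantee identifiability. In general position and for $d\ge3$, the limit then falls to $d-2$, as explicit examples show. We also construct an estimate of the L\'evy density that needs neither the loadings nor the number of clocks. In the polynomially ill-posed case, for a component whose characteristic exponent has a bounded derivative, and under moment, mixing, connectedness and nondegeneracy conditions, it attains the pointwise rate obtained by Belomestny for one clock. A lower bound for the full $d$-dimensional experiment shows that this rate is minimax over our class.
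\end{abstract}

\section{Introduction}

Random clocks have been used to describe the uneven pace of trading since Clark (1973), and L\'evy processes run on such clocks are now standard models for asset returns [Carr et al.\ (2003)]. When the process is sampled at a fixed frequency, neither its jumps nor its clock can be seen. Without a time change, the L\'evy measure can still be recovered from the empirical characteristic function [Neumann and Rei\ss\ (2009)]. With an unknown time change, one must first ask whether the data can separate the process from the clock at all.

For a single coordinate they cannot, in general. Belomestny (2011) discovered that a second coordinate changes this. If $L^1,\dots,L^d$ are independent L\'evy processes with exponents $\psi_k$, all run on the same independent clock, then an observed increment has the characteristic function
\[
\phi(u)=\LL\bigl(-\psi_1(u_1)-\dots-\psi_d(u_d)\bigr),
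\]
where $\LL$ is the Laplace transform of a clock increment. The unknown $\LL$ cancels from the ratio $\partial_k\phi/\partial_l\phi=\psi_k'/\psi_l'$. This identifies the model once the mean of the clock is fixed, and it leads to estimates of the L\'evy densities with explicit rates. The same cancellation is used for multiple-spell duration models by Honor\'e (1993).

A common clock is a strong requirement, since different assets are traded at different speeds. It is more natural to consider
\begin{equation}\label{model}
Y_t=\bigl(L^1_{\mathcal T_1(t)},\dots,L^d_{\mathcal T_d(t)}\bigr)
\end{equation}
with dependent clocks $\mathcal T_1,\dots,\mathcal T_d$. For subordinators this construction is due to Barndorff-Nielsen, Pedersen and Sato (2001). It has been used in parametric form by Semeraro (2008), and with observed trade counts as clocks by Panov and Samarin (2018). The nonparametric low-frequency results that we know concern one clock. Belomestny and Panov (2013) estimate the jump activity. Belomestny and Schoenmakers (2014) and Sauri and Veraart (2015) recover the law of the clock when that of $L$ is known. Belomestny and Trabs (2018) allow dependent components, and take the law of the clock as known in their main results.

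In this paper we ask how many unknown clocks the model (\ref{model}) can carry. Let $r$ be the dimension of the linear span of the clock increments $T_1,\dots,T_d$, so that a common clock means $r=1$. Low-order mixed moments of the data reveal $\E[T_kT_l]$ only for $k\ne l$. This is the situation of factor analysis, where a count of parameters requires $(d-r)^2\ge d+r$ [Ledermann (1937)] and the usual sufficient condition requires $d\ge2r+1$ [Anderson and Rubin (1956)]. We show that the true limit is much higher. Suppose that no $L^k$ is deterministic, that the clocks have known means and that any $r$ of the $T_k$ are linearly independent. Then:
\begin{itemize}
\item for $r\le d-2$ the model is identifiable;
\item for $r=d-1$ it is identifiable if no $T_k$ is a lattice variable with an atom at zero, and for every $d\ge3$ this proviso cannot be omitted;
\item for $r=d$ identifiability fails, even for strictly positive clocks.
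\end{itemize}
The positive statements give uniqueness among all models in which every clock is a linear combination of the others. In particular, $r$ and the loadings are identified too. They follow from two sharp criteria for general linear structures, Theorems \ref{T1} and \ref{T2}.

The additional clocks also leave the rate unchanged. For a component with bounded $\psi_k'$, local smoothness $s$ and polynomial ill-posedness of degree $\tau$, and under the further conditions of Section \ref{ASS}, the pointwise minimax rate is $n^{-s/(2s+2\tau+1)}$ for every $r\le d-1$. This is the polynomial rate of Belomestny (2011).

With several clocks, $\LL$ no longer cancels from a ratio. Instead, we show that a second representation of the data yields a vector field $\sum_ka_k(z_k)\partial_k$ that annihilates the joint Laplace transform of the clocks. Such fields form a finite-dimensional space, on which each linear relation between the clocks acts by the Lie bracket. Positivity of the Hessian of a Laplace transform then forces the $a_k$ to be affine, unless some clock lives on a lattice and has an atom at zero. The same fact allows us to estimate the unknown relations as the kernel of a $d\times d$ matrix.

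Section \ref{SETUP} describes the model and states the identifiability results. The estimate is constructed in Section \ref{EST}, and Section \ref{ASY} gives its rate and the matching lower bound. Section \ref{EX} contains the counterexamples. The main results are proved in Section \ref{PROOFS}, using the lemmas of Section \ref{AUX}.

\section{Main setup}\label{SETUP}

\subsection{L\'evy processes with several clocks}

Let $d\ge2$. The following assumptions are in force throughout.
\begin{itemize}
\item[(L)] $L^1,\dots,L^d$ are independent real L\'evy processes, none of which is deterministic.
\item[(T)] The process $\mathcal T=(\mathcal T_1,\dots,\mathcal T_d)$ starts at zero, has nondecreasing coordinates and is independent of $L$. Its increments $T^{(j)}=\mathcal T(j)-\mathcal T(j-1)$ form a strictly stationary sequence with mean $\one=(1,\dots,1)$.
\end{itemize}
The condition on the mean fixes the unit of time for each $L^k$. We write $\E e^{\ii uL^k_t}=e^{t\psi_k(u)}$ and $\Psi_k=-\psi_k$. We observe the increments $Z^{(j)}=Y_j-Y_{j-1}$, $j=1,\dots,n$, of the process (\ref{model}). A generic pair $(Z^{(j)},T^{(j)})$ is denoted by $(Z,T)$, and its coordinates by $Z_k$ and $T_k$.

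Put $\CC_+=\{z\in\CC:\Ree z>0\}$ and
\[
\LL(z)=\E\bigl[e^{-z\cdot T}\bigr],\qquad m_k(z)=\E\bigl[T_ke^{-z\cdot T}\bigr]=-\partial_k\LL(z).
\]
These functions are holomorphic on $\CC_+^d$, continuous on its closure and positive for real arguments. With $\Psi(u)=(\Psi_1(u_1),\dots,\Psi_d(u_d))$, the characteristic function of $Z$ is
\begin{equation}\label{cf}
\phi(u)=\LL(\Psi(u)),\qquad u\in\RR^d.
\end{equation}
Let $e_k$ be the $k$th unit vector. For the $k$th marginal we use the notation
\[
\LL_k(z)=\LL(ze_k),\qquad\phi_k=\LL_k\circ\Psi_k,\qquad M_k(u)=m_k(\Psi_k(u)e_k)=-\LL_k'(\Psi_k(u)).
\]

\subsection{Statistical problem}

We want to recover the $\psi_k$ when $\LL$ is unknown. Two models $(L,T)$ and $(\wt L,\wt T)$ are \emph{equivalent} if they give the same law of $Z$. They \emph{coincide} if $\psi_k=\wt\psi_k$ for all $k$ and $T$ has the same law as $\wt T$. Any law on $[0,\infty)^d$ with mean $\one$ arises from a clock with i.i.d.\ increments, interpolated linearly. For such clocks, equivalent models give the same law to the whole sample.

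The linear structure of the clocks is described by the \emph{relation space}
\[
R=\{c\in\RR^d:c\cdot T=0\text{ a.s.}\}.
\]
Taking expectations shows that $R\subset\one^\perp$. We call $r=d-\dim R$ the \emph{number of clocks}. If $T=\Lambda S$, where $\Lambda$ is a $d\times r$ loading matrix of rank $r$ and the factors $S_1,\dots,S_r$ are linearly independent, then $R=\ker\Lambda^\top$. The factors may be stochastically dependent in any way. Neither $R$ nor $r$ is assumed to be known.

\subsection{Specification analysis}

We need four notions.
\begin{itemize}
\item $R$ is \emph{linked} if it contains a vector with no zero entry. Equivalently, every $T_k$ is a linear combination of the other coordinates of $T$.
\item $R$ is \emph{connected} if there is no partition of $\{1,\dots,d\}$ into nonempty sets $I,J$ with $R=(R\cap\RR^I)\oplus(R\cap\RR^J)$. A connected space is linked.
\item Two indices $k\ne l$ form an \emph{unbalanced pair} if there is a number $\rho\ne-1$ such that $c_k=\rho c_l$ for all $c\in R$.
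\item $T_k$ is a \emph{counting clock} if $\PP(T_k=0)>0$ and $T_k\in\{0,\lambda,2\lambda,\dots\}$ a.s.\ for some $\lambda>0$.
\end{itemize}
A model is called linked or connected if its relation space is. A clock that is strictly positive, or whose law is not concentrated on a lattice, is not a counting clock.

\begin{theorem}\label{T1}
\textup{(i)} Two equivalent linked models without counting clocks coincide.

\textup{(ii)} A connected model without counting clocks coincides with every linked model equivalent to it.

\textup{(iii)} Let $T$ have no counting clock and a relation space that is not linked. Then there are equivalent models $(L,T)$ and $(\wt L,\wt T)$ with different L\'evy measures, such that $\wt T$ has the same relation space as $T$ and no counting clock.
\end{theorem}

Numbers of trades are typical counting clocks, so it is of interest to know what remains true without any condition on the law of $T$.

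\begin{theorem}\label{T2}
For a linked subspace $R\subset\one^\perp$ the following are equivalent.
\begin{itemize}
\item[\textup{(a)}] Every model with relation space $R$ coincides with every linked model equivalent to it.
\item[\textup{(b)}] $R$ is connected and has no unbalanced pair.
\end{itemize}
If $R$ has an unbalanced pair, then \textup{(a)} fails for two models with the same number of clocks.
\end{theorem}

Say that $T$ is in \emph{general position} if any $r$ of its coordinates are linearly independent.

\begin{cor}\label{C1}
Consider models in general position with $r$ clocks.

\textup{(i)} If $r\le d-2$, or if $(d,r)=(2,1)$, each of them coincides with every linked model equivalent to it.

\textup{(ii)} If $r=d-1\ge2$, the same holds for those without counting clocks. There are, however, two equivalent models in general position with $d-1$ clocks and different L\'evy measures.

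\textup{(iii)} If $r=d$, there are two equivalent such models with strictly positive clocks and different L\'evy measures.
\end{cor}

\begin{proof}
Let $r\le d-1$. Every set of $r+1$ indices is the exact support of a relation, and no nonzero relation has a smaller support. Given a partition $I,J$, a relation whose support has $r+1$ elements and meets both parts therefore cannot be split. Hence $R$ is connected.

If $r\le d-2$, then for any $k\ne l$ there is a relation with $c_k\ne0=c_l$, so no pair is unbalanced. If $d=2$, then $R$ is spanned by $(1,-1)$ and again no pair is unbalanced. If $r=d-1\ge2$, then $R$ is a line, and two entries of its generator have the same sign. These give an unbalanced pair. A linked model with $d-1$ clocks is automatically in general position, so (i) and (ii) follow from the theorems. Part (iii) is a special case of Section \ref{EX1}.
\end{proof}

\subsubsection*{Discussion}
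These results need no moments of $L$ and only the first moment of $T$. A common clock has $R=\one^\perp$ and is the case $r=1$ of Corollary \ref{C1}(i).

Theorem \ref{T1}(i) remains true if, in both models, each clock is only an \emph{affine} function of the others. Indeed, append to both models two independent Brownian coordinates with the constant clock $1$. The enlarged models are equivalent, linked and free of counting clocks. So a deterministic part can be allowed in addition to $d-1$ random factors in general position.

\section{Estimation}\label{EST}

\subsection{Main ideas}

A relation $c\in R$ gives the equation $\sum_kc_km_k=0$. More generally, let $\GG$ be the complex vector space of all $a=(a_1,\dots,a_d)$ with $a_k\in C^\infty(0,\infty)$ and
\begin{equation}\label{field}
\sum_{k=1}^da_k(z_k)\,m_k(z)=0,\qquad z\in(0,\infty)^d.
\end{equation}
Restricting (\ref{field}) to the coordinate axes suggests one candidate solution for each $c\in\RR^d$:
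\begin{equation}\label{ac}
a_k^c(z)=-\frac{\sum_{l\ne k}c_l\,m_l(ze_k)}{m_k(ze_k)},\qquad a_k^c(0)=-\sum_{l\ne k}c_l.
\end{equation}
The function $a_k^c$ is meromorphic on $\CC_+$ and has no poles on $(0,\infty)$. Clearing denominators, we obtain a function
\begin{equation}\label{Phi}
\Phi_c(z)=\Bigl(\prod_{j=1}^dm_j(z_je_j)\Bigr)\sum_{k=1}^da_k^c(z_k)\,m_k(z)
\end{equation}
that is holomorphic on $\CC_+^d$ and continuous on its closure. If $c\in R$, then $a^c\equiv c$ and $\Phi_c\equiv0$. The useful features of $\Phi_c$ are that it is linear in $c$ and that, up to a factor, it can be computed from the law of $Z$.

To see this, assume from now on that $\E|Z|^2<\infty$ and $\E|L_1|^2<\infty$. Let $p_l=1$ if $\E L^l_1\ne0$ and $p_l=2$ otherwise. Put $X_l=Z_l^{p_l}$ and $\varkappa_l=\E X_l$. Then $\varkappa_l\ne0$ and $\E[X_l\mid T]=\varkappa_lT_l$. Since the coordinates of $Z$ are independent given $T$,
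\begin{equation}\label{B}
B_{kl}(u):=\varkappa_l^{-1}\E\bigl[X_le^{\ii uZ_k}\bigr]=m_l(\Psi_k(u)e_k),\qquad l\ne k.
\end{equation}
Moreover, $\phi_k'=\psi_k'M_k$ and $\partial_k\phi(u)=\psi_k'(u_k)m_k(\Psi(u))$. Define a vector function $F$ and a positive semidefinite matrix $G$ by
\begin{equation}\label{G}
F_l(u)=\sum_{k\ne l}B_{kl}(u_k)\,\partial_k\phi(u)\prod_{j\ne k}\phi_j'(u_j),\qquad G=\Ree\int_{[0,1]^d}F(u)F(u)^*\,du.
\end{equation}
For $c\in\RR^d$, the preceding identities give
\begin{equation}\label{cF}
c\cdot F(u)=-\Phi_c(\Psi(u))\prod_{j=1}^d\psi_j'(u_j),\qquad c^\top Gc=\int_{[0,1]^d}|c\cdot F(u)|^2\,du.
\end{equation}

\begin{prop}\label{P1}
Let $R$ be connected. Suppose that there is no counting clock, or that there is no unbalanced pair. Then $\ker G=R$.
\end{prop}

We concentrate on the first component. Let $P$ be the orthogonal projector onto $R$. As $R$ is linked, $P_{11}>0$, and $c=Pe_1/P_{11}$ is a relation with $c_1=1$. By (\ref{B}),
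\begin{equation}\label{ratio}
M_1=-\sum_{l\ge2}c_lB_{1l},\qquad\psi_1'=\phi_1'/M_1\quad\text{wherever }M_1\ne0.
\end{equation}
This is the ratio formula of Belomestny (2011), with his reference coordinate replaced by a linear combination of all the other coordinates. Proposition \ref{P1} tells us how to find that combination.

\subsection{Algorithm}\label{ALG}

Let $\E_n$ denote the average over the sample. Fix $x_0\ne0$, a bandwidth $h\in(0,1]$ and an even real function $\mathcal K\in C^\infty(\RR)$ that is supported on $[-1,1]$ and equals $1$ near zero.
\begin{itemize}
\item[] \emph{Step 1.} Estimate $\varkappa_l$, $B_{kl}$, $\phi_k'(u)=\E[\ii Z_ke^{\ii uZ_k}]$ and $\partial_k\phi(u)=\E[\ii Z_ke^{\ii u\cdot Z}]$ by replacing $\E$ with $\E_n$. Insert the results in (\ref{G}) to obtain $\wh G$.
\item[] \emph{Step 2.} Let $\wh P$ be the projector onto the span of the eigenvectors of $\wh G$ with eigenvalues at most $n^{-1/4}$. Set
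\[
\wh r=d-\operatorname{rank}\wh P,\qquad\wh c=\wh Pe_1/\wh P_{11},\qquad\wh M=-\sum_{l\ge2}\wh c_l\wh B_{1l}.
\]
\item[] \emph{Step 3.} Estimate the L\'evy density $\nu_1$ of $L^1$ at $x_0$ by
\begin{equation}\label{nuhat}
\wh\nu_1(x_0)=\frac1{2\pi\ii x_0}\int_{-1/h}^{1/h}e^{-\ii ux_0}\,\frac{\wh\phi_1'(u)}{\wh M(u)}\,\mathcal K(hu)\,du.
\end{equation}
\end{itemize}
If a denominator vanishes in one of the steps, we set $\wh\nu_1(x_0)=0$.

\begin{rem}
We treat $p_1,\dots,p_d$ as known. In any fixed model satisfying the assumptions below, the rule ``$p_l=1$ if and only if $|\E_nZ_l|>n^{-1/4}$'' finds them with probability tending to one, by Lemma \ref{L3}(i).
\end{rem}

\section{Asymptotic analysis}\label{ASY}

\subsection{Assumptions}\label{ASS}

Fix $d$, $x_0\ne0$, $p_1,\dots,p_d$, an integer $s\ge1$ and numbers $\gamma\in(0,1]$, $\tau>2+\gamma$ and $D>1$. For $1\le r\le d-1$, let $\mathfrak M_r$ be the class of pairs $(L,\mathcal T)$ with $r$ clocks and the given $p_l$ that satisfy the following conditions.
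\begin{itemize}
\item[(AL1)] $\E|L_1^l|^8\le D$ and $|\varkappa_l|\ge1/D$ for all $l$.
\item[(AL2)] $|\psi_1'|\le D$ on $\RR$, and $\Ree\Psi_1(u)\ge|u|^\gamma/D$ for $|u|\ge1$.
\item[(AL3)] $L^1$ has a L\'evy density $\nu_1$ that is of class $C^s$ on $\{|x-x_0|\le|x_0|/2\}$. Its derivatives of orders $0,\dots,s$ are bounded there by $D$.
\item[(AT1)] The $\alpha$-mixing coefficients of $(T^{(j)})$ satisfy $\sum_{j\ge1}\alpha_T(j)^{1/2}\le D$. Moreover, $\E|T|^{12}\le D$ and $\E T_1^{-2/\gamma}\le D$.
\item[(AT2)] $|M_1(u)|\ge(1+|u|)^{-\tau}/D$ for all $u\in\RR$.
\item[(AT3)] The hypotheses of Proposition \ref{P1} hold. The number $P_{11}$ and all nonzero eigenvalues of $G$ are at least $1/D$.
\end{itemize}

\begin{rem}
The numerical bounds in (AT3) serve only to make the results uniform. Any single model covered by Proposition \ref{P1} satisfies them for some $D$. The restriction $\tau>2+\gamma$ loses nothing, since (AL2), (AT1) and dominated convergence give
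\[
|u|^{2+\gamma}|M_1(u)|\le\E\bigl[T_1^{-2/\gamma}(T_1|u|^\gamma)^{1+2/\gamma}e^{-T_1|u|^\gamma/D}\bigr]\to0,\qquad|u|\to\infty.
\]
\end{rem}

\subsection{Pointwise rates of convergence}

We write $\xi_n=O_{\PP}(q_n)$ if $\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\mathfrak M_r}\PP(|\xi_n|>Cq_n)=0$.

\begin{theorem}\label{T3}
Let $1\le r\le d-1$ and $h=n^{-1/(2s+2\tau+1)}$. Then $\PP(\wh r=r)\to1$ uniformly over $\mathfrak M_r$, and
\[
\|\wh P-P\|=O_{\PP}(n^{-1/2}),\qquad\wh\nu_1(x_0)-\nu_1(x_0)=O_{\PP}\bigl(n^{-s/(2s+2\tau+1)}\bigr).
\]
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}\label{T4}
Let $1\le r\le d-1$ and let $D$ be large enough. There is $c_0>0$ such that
\[
\liminf_{n\to\infty}\,\inf_{\check\nu}\,\sup_{\mathfrak M_r}\PP\bigl(|\check\nu-\nu_1(x_0)|\ge c_0\,n^{-s/(2s+2\tau+1)}\bigr)\ge\frac14,
\]
where the infimum is over all estimates based on the $d$-dimensional observations $Z^{(1)},\dots,Z^{(n)}$. The bound already holds on a subclass in which the laws of $\mathcal T$ and $L^2,\dots,L^d$ are fixed and $T$ is in general position.
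\end{theorem}

\subsection{Discussion}

Suppose that $|\LL_1'(z)|\gtrsim(1+|z|)^{-\alpha}$. Then (AT2) holds with $\tau=\alpha\gamma$ if $|\psi_1(u)|\lesssim1+|u|^\gamma$, and with $\tau=\alpha$ in the presence of a drift. These are the exponents of the polynomial rates in Theorem 4.7 and Table 1 of Belomestny (2011). His bounds hold almost surely and contain a logarithmic factor, whereas ours hold in probability. His lower bounds concern one coordinate with a known clock distribution. Theorem \ref{T4} also accounts for the information about the clock that is carried by the other coordinates.

The class $\mathfrak M_r$ restricts the jump activity of the first component only, and the proof of Theorem \ref{T4} takes the other components to be compound Poisson. We do not claim optimality over smaller classes. The rate results also leave out a Brownian part in $L^1$ and exponentially decaying $M_1$, although the identifiability results cover both.

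\section{Examples of nonidentifiability}\label{EX}

\subsection{A clock that is not linked}\label{EX1}

This is the subordination argument of Belomestny (2011, Section 2.3), applied to one coordinate. If $R$ is not linked, there is $k$ with $c_k=0$ for all $c\in R$. Let $N$ be a unit Poisson process independent of $T$. Leave the other coordinates unchanged, and put
\[
\wt T_k=\tfrac12(T_k+N_{T_k}),\qquad\wt\psi_k(u)=1-\sqrt{1+u^2},\qquad\psi_k=\tfrac12\wt\psi_k+e^{\wt\psi_k/2}-1.
\]
Here $\wt\psi_k$ is a normal inverse Gaussian exponent. We have $\E\wt T_k=1$ and $\E[e^{\wt T_k\wt\psi_k}\mid T]=e^{T_k\psi_k}$, so the two models are equivalent. Both exponents are symmetric without Gaussian part, and $\psi_k/\wt\psi_k\to1/2$ at infinity. Hence the L\'evy measures differ.

If $c\cdot\wt T=0$, the conditional variance $c_k^2T_k/4$ of $c\cdot\wt T$ given $T$ vanishes, so $c_k=0$. Thus $\wt T$ has the relation space $R$. Finally, $\wt T_k=0$ exactly when $T_k=0$, and $\wt T_k=T_k/2$ with positive conditional probability. So $\wt T_k$ is strictly positive if $T_k$ is, and it is not a counting clock if $T_k$ is not. This proves Theorem \ref{T1}(iii).

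\subsection{An unbalanced pair}\label{EX2}

Let $R\subset\one^\perp$ be linked, with $c_1=\rho c_2$ on $R$ and $\rho\ne-1$. Then $\rho\ne0$. Exchanging the two indices if necessary, we may assume $\rho>-1$. We first construct bivariate models in which $T_1$ is not constant,
\begin{equation}\label{line}
\rho T_1+T_2=1+\rho,
\end{equation}
and the law of $(Z_1,Z_2)$ does not change when $\rho$ is varied slightly.

Put $\chi(u)=u^2/(1+u^2)$. For $0<w<1$, the function
\[
\log(1-w\chi(u))=\log\frac{1+(1-w)u^2}{1+u^2}
\]
is a characteristic exponent, with the L\'evy density $(e^{-|x|}-e^{-|x|/\sqrt{1-w}})/|x|$. Let $\kappa>0$ be small.

\emph{The case $\rho>0$.} Put $p=\rho/(1+\rho)$ and $q=1-p$. Let $N$ be a Bernoulli variable with mean $p$, and set
\[
T_1=\frac Np,\quad T_2=\frac{1-N}q,\quad\psi_1=p\log\Bigl(1-\frac\kappa p\chi\Bigr),\quad\psi_2=q\log\Bigl(1-\frac\kappa q\chi\Bigr).
\]
Then $(Z_1,Z_2)$ has the characteristic function $1-\kappa\chi(u_1)-\kappa\chi(u_2)$.

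\emph{The case $-1<\rho<0$.} Put $p=-\rho$ and $q=1-p$. Let $\PP(N=j)=qp^j$ for $j\ge0$, and set
\[
T_1=\frac{qN}p,\quad T_2=q(N+1),\quad\psi_1=\frac pq\log\Bigl(1-\frac{\kappa q}p\chi\Bigr),\quad\psi_2(u)=-\frac1q\log(1+qu^2).
\]
Summing the geometric series gives the characteristic function $(1+\kappa\chi(u_1)+u_2^2)^{-1}$.

In both cases the clocks have mean one and satisfy (\ref{line}). The characteristic function is free of $\rho$, while the L\'evy measure of $L^1$ depends on $\rho$.

We now add the other coordinates. The space $V=R^\perp$ contains $\one$ and $v=e_1-\rho e_2$. Since $\rho\ne-1$,
\[
V=\operatorname{span}(\one,v)\oplus V_0,\qquad V_0=\{t\in V:t_1=t_2=0\}.
\]
Let $\xi$ be uniform on the ball of radius $1/2$ in $V_0$ and independent of $N$. For $l\ge3$, put $T_l=1+\xi_l$ and let $L^l$ be a Brownian motion. Then $T=\one+(T_1-1)v+\xi$. Its support spans $V$, so its relation space is $R$.

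Replace $\rho$ by a nearby $\wt\rho$ in the first two coordinates only. This gives an equivalent model with a different L\'evy measure. The number of clocks is unchanged, since in both models the first two clocks span the constants and one nonconstant variable independent of $\xi$. Every $c\in R$ yields the relation $(\wt\rho\,\wt c_2,\wt c_2,c_3,\dots,c_d)$ of the new model, where $\wt c_2=c_2(1+\rho)/(1+\wt\rho)$. So the new model is linked.

The first case has a simple reading. A trade goes to one of two assets, and when it leaves the price unchanged one cannot tell which asset received it.

\subsection{A disconnected relation space}\label{EX3}

Let $R=R_I\oplus R_J\subset\one^\perp$ be linked, where $R_I\subset\RR^I$, $R_J\subset\RR^J$, $1\in I$ and $d\in J$. Then $|I|\ge2$. Write $V_I$ and $V_J$ for the orthogonal complements of $R_I$ in $\RR^I$ and of $R_J$ in $\RR^J$. We make the two blocks independent.

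On $J$, take Brownian components, and let $T_J-\one$ be uniform on the ball of radius $1/2$ in $\{t\in V_J:t_d=0\}$. In particular, $T_d=1$.

On $I$, put $I'=I\setminus\{1\}$, $b=|I'|$ and $\sigma(v)=\sum_{l\in I'}v_l$. Let $\mu$ be the law of $\one+\xi$, where $\xi$ is uniform on the ball of radius $1/2$ in $\{t\in V_I:t_1=0\}$. Let $U$ have the probability law $b^{-1}(2b-\sigma(v))\mu(dv)$. Given $U$, let $T_1$ be Gamma with shape $b$ and rate $2b-\sigma(U)$, and put $T_I=T_1U$. Then $\E T_I=\int v\,\mu(dv)=\one$, and $T$ has the relation space $R$. Take
\[
\psi_1(u)=-u^2/2,\qquad\psi_l(u)=e^{-u^2/2}-1,\quad l\in I'.
\]

For $l\in I'$, let $N_l$ be the number of jumps of $L^l$ up to time $T_l$, and put $N=\sum_{l\in I'}N_l$. Given $U$ and $(N_l)$, the variable $T_1$ is Gamma with shape $b+N$ and rate $2b$. Hence $Z_I$ has the characteristic function
\[
\E\Bigl[\bigl(1+u_1^2/(4b)\bigr)^{-(b+N)}\prod_{l\in I'}e^{-N_lu_l^2/2}\Bigr].
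\]
The same function is obtained from
\[
\wt T_1=\frac{b+N}{2b},\quad\wt\psi_1(u)=-2b\log\Bigl(1+\frac{u^2}{4b}\Bigr),\qquad\wt T_l=N_l,\quad\wt\psi_l(u)=-\frac{u^2}2,\quad l\in I'.
\]
These clocks have mean one. Keeping the block $J$, we get an equivalent model with different L\'evy measures. It is linked, because it has the relations in $R_J$ and the relation $2b\wt T_1-\sum_{l\in I'}\wt T_l-b\wt T_d=0$.

Sections \ref{EX2} and \ref{EX3} prove that (a) implies (b) in Theorem \ref{T2}, as well as the last assertion of that theorem.

\section{Proofs of the main results}\label{PROOFS}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}

It remains to prove the uniqueness statements. Let $(L,T)$ and $(\wt L,\wt T)$ be equivalent and linked. We must show that they coincide in each of two cases:
\begin{itemize}
\item[(A)] neither model has a counting clock;
\item[(B)] $R$ is connected, and either $T$ has no counting clock or $R$ has no unbalanced pair.
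\end{itemize}

\emph{Step 1: a local change of variables.} By Lemma \ref{L1}(ii) and $M_k(0)=\wt M_k(0)=1$, there is $\delta>0$ such that, for all $k$ and $0<v<\delta$, the points $\Psi_k(v)$ and $\wt\Psi_k(v)$ lie in $\CC_+$ and $M_k(v)\wt M_k(v)\ne0$. Equivalence gives $\LL_k\circ\Psi_k=\wt\LL_k\circ\wt\Psi_k$. Invert $\wt\LL_k$ near $\wt\Psi_k(v)$. Then $g_{k,v}=\wt\LL_k^{-1}\circ\LL_k$ is holomorphic and injective on a disc around $\Psi_k(v)$. By continuity, for $u$ near $v$,
\begin{equation}\label{g}
\wt\Psi_k(u)=g_{k,v}(\Psi_k(u)),\qquad g_{k,v}'(\Psi_k(u))=M_k(u)/\wt M_k(u).
\end{equation}

Let $U_k$ be the set of points of $(0,\delta)$ at which $\Psi_k$ is not locally constant. By (\ref{g}), $\wt\Psi_k$ defines the same set. Zero is a limit point of $U_k$, because $\Psi_k(0)=0$ and $\Psi_k\ne0$ on $(0,\delta)$. Furthermore, if an open interval $O\subset(0,\delta)$ meets $U_k$, then $\Psi_k(O\cap U_k)$ is uncountable. Indeed, $\Psi_k(O)$ is connected and is not a single point, while $\Psi_k$ takes only countably many values on the open set $O\setminus U_k$.

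\emph{Step 2: the second model produces an element of $\GG$.} Let $v\in U_1\times\dots\times U_d$. By (\ref{cf}), (\ref{g}) and Lemma \ref{L1}(i),
\[
\LL(z)=\wt\LL\bigl(g_{1,v_1}(z_1),\dots,g_{d,v_d}(z_d)\bigr)
\]
in a neighborhood of $\Psi(v)$. Differentiation gives $m_k(\Psi(v))=\wt m_k(\wt\Psi(v))M_k(v_k)/\wt M_k(v_k)$. Choose a relation $\wt c$ of $\wt T$ with no zero entry. Since $\sum_k\wt c_k\wt m_k=0$, we obtain
\begin{equation}\label{transfer}
\sum_{k=1}^d\wt c_k\,\frac{\wt M_k(v_k)}{M_k(v_k)}\,m_k(\Psi(v))=0,\qquad v\in U_1\times\dots\times U_d.
\end{equation}
Fix $k$ and $v_k$, and let $v_l\to0$ within $U_l$ for every $l\ne k$. By (\ref{ac}), the limit of (\ref{transfer}) reads
\begin{equation}\label{axis}
\wt c_k\,\wt M_k/M_k=a_k^{\wt c}\circ\Psi_k\quad\text{on }U_k.
\end{equation}
Inserting this in (\ref{transfer}) shows that $\Phi_{\wt c}$ vanishes on $\prod_k\Psi_k(U_k)$. By Lemma \ref{L1}(i), $\Phi_{\wt c}\equiv0$. Hence $a^{\wt c}\in\GG$.

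\emph{Step 3: the exponents agree near zero.} By Lemma \ref{L2}(ii), each $a_k^{\wt c}$ is affine on $(0,\infty)$, and therefore on $\CC_+$. Since $\sum_l\wt c_l=0$, its value at zero is $\wt c_k$. So $a_k^{\wt c}(z)=\wt c_k(1+\beta_kz)$ for some $\beta_k$. Fix $v\in U_k$ and write $g=g_{k,v}$. By (\ref{g}) and (\ref{axis}), the identity
\[
g'(z)(1+\beta_kz)=1
\]
holds on an uncountable set, and thus on the whole disc.

In case (B), Lemma \ref{L2}(iii) gives $\beta_k=0$. In case (A), we may exchange the roles of the two models. This yields $M_k/\wt M_k=1+\wt\beta_k\wt\Psi_k$ on $U_k$ for some $\wt\beta_k$, so that $g'=1+\wt\beta_kg$. Differentiating the two equations for $g'$ gives $g''=-\beta_k(g')^2=\wt\beta_kg'$. If $\beta_k\ne0$, it follows that $g'$ is constant, which contradicts $g'(z)=1/(1+\beta_kz)$.

In both cases, therefore, $g'\equiv1$. So $\wt\Psi_k-\Psi_k$ is locally constant at the points of $U_k$. It is also locally constant at the other points of $(0,\delta)$, and it tends to zero at zero. Hence $\wt\Psi_k=\Psi_k$ on $(0,\delta)$.

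\emph{Step 4: the models coincide.} Now $\LL=\wt\LL$ on $\prod_k\Psi_k((0,\delta))$. By Lemma \ref{L1}(i), $\LL\equiv\wt\LL$, so $T$ and $\wt T$ have the same law. Fix $k$ and any $u\in\RR$. The function
\[
(z_l)_{l\ne k}\mapsto\E\Bigl[\bigl(e^{-T_k\Psi_k(u)}-e^{-T_k\wt\Psi_k(u)}\bigr)\exp\Bigl(-\sum_{l\ne k}z_lT_l\Bigr)\Bigr]
\]
vanishes on $\prod_{l\ne k}\Psi_l((0,\delta))$, hence on $\CC_+^{d-1}$. By the uniqueness theorem for Laplace transforms, the difference of the two exponentials has zero conditional expectation given $(T_l)_{l\ne k}$. But $T_k$ is a function of these variables, so the difference vanishes a.s. Consequently $e^{-t\Psi_k(u)}=e^{-t\wt\Psi_k(u)}$ for every $t$ in the support of $T_k$ and every $u$. Fix such a $t>0$. The continuous function $t(\Psi_k-\wt\Psi_k)$ takes values in $2\pi\ii\mathbb Z$ and vanishes at zero, so it vanishes on $\RR$.\qed

\subsection{Proof of Proposition \ref{P1}}

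If $c\in R$, then $\Phi_c\equiv0$, and $Gc=0$ by (\ref{cF}). Conversely, let $Gc=0$. Then $c\cdot F=0$ on $[0,1]^d$. By Lemma \ref{L1}(ii), and because $\psi_k\in C^1$, there is an open interval $O_k\subset(0,1)$ on which $\psi_k'\ne0$ and $\Psi_k\in\CC_+$. By (\ref{cF}), $\Phi_c$ vanishes on the product of the uncountable sets $\Psi_k(O_k)$. Hence $\Phi_c\equiv0$ and $a^c\in\GG$.

Lemma \ref{L2} shows that $a^c$ is a constant vector in $R$. By (\ref{ac}), this vector is $c-(c\cdot\one)\one$. It is orthogonal to $\one$, so $(1-d)\,c\cdot\one=0$. Therefore $c=a^c\in R$.\qed

\subsection{Proof of Theorem \ref{T3}}

All constants $C$ depend only on the parameters of the class and on $\mathcal K$.

\emph{Step 1: the relations.} By Lemma \ref{L3}(i), $\wh\varkappa_l-\varkappa_l=O_{\PP}(n^{-1/2})$. Every empirical factor in (\ref{G}) is bounded, uniformly in $u$, by $\E_n|Z_k|$ or by $\E_n|X_l|/|\wh\varkappa_l|$, and these bounds are $O_{\PP}(1)$. By the same lemma, every factor is estimated with an error $O_{\PP}(n^{-1/2})$ in $L_2([0,1]^d)$. Thus $\|\wh G-G\|=O_{\PP}(n^{-1/2})$.

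By Proposition \ref{P1} and (AT3), $G$ has $d-r$ zero eigenvalues, and its other eigenvalues are at least $1/D$. The ordered eigenvalues of $\wh G$ differ from those of $G$ by at most $\|\wh G-G\|$, so $\PP(\wh r=r)\to1$ uniformly. On this event the bound of Davis and Kahan (1970) for spectral projectors gives $\|\wh P-P\|\le CD\|\wh G-G\|$. Put $c=Pe_1/P_{11}$, $\theta_l=-c_l/\varkappa_l$ and $\wh\theta_l=-\wh c_l/\wh\varkappa_l$ for $l\ge2$. We conclude that
\begin{equation}\label{theta}
|\theta_l|\le C,\qquad\wh\theta_l-\theta_l=O_{\PP}(n^{-1/2}).
\end{equation}

\emph{Step 2: the denominator.} Write $\psi=\psi_1$ and $M=M_1$. Put $b_l(u)=\E[X_le^{\ii uZ_1}]$, let $\wh b_l$ be its empirical version, and set $W=\sum_{l\ge2}\theta_lX_l$. Then
\[
M=\sum_{l\ge2}\theta_lb_l,\qquad\wh M=\sum_{l\ge2}\wh\theta_l\wh b_l,\qquad M^\circ(u):=\sum_{l\ge2}\theta_l\wh b_l(u)=\E_n\bigl[We^{\ii uZ_1}\bigr].
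\]
Let $\|\cdot\|_p$ be the norm of $L_p[-1/h,1/h]$, and let $\varepsilon_n=(nh)^{-1/2}=h^{s+\tau}$. Lemma \ref{L3}(i) gives
\[
\|\wh\phi_1'-\phi_1'\|_2+\|\wh b_l-b_l\|_2+\|\wh b_l'-b_l'\|_2=O_{\PP}(\varepsilon_n).
\]
Since $\|f\|_\infty\le C(\|f\|_2+\|f'\|_2)$, also $\|\wh b_l-b_l\|_\infty=O_{\PP}(\varepsilon_n)$. By Lemma \ref{L3}(ii), $\|b_l\|_2\le C$. Together with (\ref{theta}), this yields
\[
\|\wh M-M^\circ\|_2=O_{\PP}(n^{-1/2}),\qquad\|\wh M-M\|_2+\|\wh M-M\|_\infty=O_{\PP}(\varepsilon_n).
\]
On $[-1/h,1/h]$ we have $|M|\ge h^\tau/C$, and $\varepsilon_n=o(h^\tau)$. So $|\wh M|\ge|M|/2$ on this interval, with probability tending to one uniformly.

\emph{Step 3: the stochastic error.} We decompose
\begin{equation}\label{dec}
\frac{\wh\phi_1'}{\wh M}-\psi'=\frac{\wh\phi_1'-\psi'M^\circ}{M}+\frac{\psi'(M^\circ-\wh M)}{M}+\frac{(\wh\phi_1'-\psi'\wh M)(M-\wh M)}{M\wh M}.
\end{equation}
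Recall that $\phi_1'=\psi'M$ and $|\psi'|\le D$. By the Cauchy--Schwarz inequality, the second term has $L_1$-norm $O_{\PP}(h^{-\tau-1/2}n^{-1/2})=O_{\PP}(h^s)$. The third has $L_1$-norm $O_{\PP}(h^{-2\tau}\varepsilon_n^2)=O_{\PP}(h^{2s})$.

The first term contributes $\E_n\zeta/(2\pi\ii x_0)$ to (\ref{nuhat}), where
\[
\zeta=\int\frac{\mathcal K(hu)}{M(u)}\bigl(\ii Z_1-\psi'(u)W\bigr)e^{\ii u(Z_1-x_0)}\,du=Z_1k_1(Z_1)+Wk_2(Z_1).
\]
By Plancherel's theorem, the functions $k_1,k_2$ defined by this formula satisfy $\int_\RR(|k_1|^2+|k_2|^2)\le Ch^{-2\tau-1}$. Lemma \ref{L3}(ii) then gives $\E|\zeta|^2\le Ch^{-2\tau-1}$. Given $T$, the variables $W$ and $Z_1$ are independent, and
\[
\E[W\mid T]=-\sum_{l\ge2}c_lT_l=T_1,\qquad\E[\ii Z_1e^{\ii uZ_1}\mid T]=T_1\psi'(u)e^{T_1\psi(u)}.
\]
Hence $\E[\zeta\mid T]=0$. The observations are independent given $\mathcal T$, so the summands of $\E_n\zeta$ are centered and uncorrelated. Thus $\E|\E_n\zeta|^2\le Cn^{-1}h^{-2\tau-1}=Ch^{2s}$.

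\emph{Step 4: the bias.} Since $\psi'$ is bounded, $L^1$ has no Gaussian part, and
\[
\psi'(u)=\ii\E L_1^1+\ii\int(e^{\ii ux}-1)\,x\nu_1(x)\,dx.
\]
Let $K(x)=(2\pi)^{-1}\int e^{-\ii ux}\mathcal K(u)\,du$ and $K_h=h^{-1}K(\cdot/h)$. The kernel $K$ is a Schwartz function with integral one, and all its moments of positive order vanish. We have
\[
\frac1{2\pi\ii}\int e^{-\ii ux_0}\psi'(u)\mathcal K(hu)\,du=K_h(x_0)\E L_1^1+\int\bigl[K_h(x_0-x)-K_h(x_0)\bigr]x\nu_1(x)\,dx.
\]
For $|y|\ge|x_0|/2$ we have $|K_h(y)|+|K_h'(y)|\le Ch^s$. So the square bracket is at most $Ch^s|x|$ in absolute value when $|x-x_0|>|x_0|/2$. Since $\int x^2\nu_1\le C$, this region contributes $O(h^s)$. On the remaining interval, (AL3) and a Taylor expansion of $x\nu_1(x)$ at $x_0$ give $x_0\nu_1(x_0)+O(h^s)$. Combining this with Step 3 completes the proof.\qed

\subsection{Proof of Theorem \ref{T4}}

We use two hypotheses. Conditioning on suitable jump counts reduces the problem to density deconvolution, which we then treat in the manner of Fan (1991).

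\emph{Step 1: the hypotheses.} Put $\vartheta=\tau/\gamma-1>2/\gamma$. Let $S_1,\dots,S_r$ be independent Gamma variables with shape and rate $\vartheta$. Set $T=\Lambda S$, where the $k$th row of $\Lambda$ is $(1,k-1,\dots,(k-1)^{r-1})$ divided by the sum of its entries. Then $T_1=S_1$ and all clocks are strictly positive. By Vandermonde's formula, $T$ is in general position with $r$ clocks, so $R$ is connected. Let the $T^{(j)}$ be independent copies of $T$. For $l\ge2$, let $L^l$ be compound Poisson with rate one and jump law $\mathcal N(2-p_l,1)$.

Put $\Psi_*(u)=(1+u^2)^{\gamma/2}-1$. Then $-\Psi_*$ is the exponent of a Brownian motion subordinated by a tempered stable process. This process has all moments, and its L\'evy density is smooth off the origin. Choose integers $m\ge s+\tau+1$ and $Q\ge m+\tau$. Let $\omega$ be the $Q$th derivative of a smooth function supported on $[-1,1]$, chosen so that $\omega(0)=1$. Let $f_0$ be the density of $\mathcal N(2-p_1,1)$, and put
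\[
f_1(x)=f_0(x)+\epsilon h^s\omega\bigl((x-x_0)/h\bigr),\qquad h=n^{-1/(2s+2\tau+1)},\quad0<\epsilon<1.
\]
For large $n$, this is a probability density. Under hypothesis $i\in\{0,1\}$, let $L^1$ be the sum of a process with exponent $-\Psi_*$ and an independent compound Poisson process with rate one and jump density $f_i$. The two values of $\nu_1(x_0)$ differ by $\epsilon h^s$.

For large $D$ and $n$, both hypotheses belong to $\mathfrak M_r$. Conditions (AL1)--(AL3) follow from the construction and $\gamma\le1$, and (AT1) follows from $\vartheta>2/\gamma$. Condition (AT2) holds because $M_1=(1+\Psi_1/\vartheta)^{-\vartheta-1}$ and $|\Psi_1(u)|\le C(1+|u|)^\gamma$. As for (AT3), the matrix $G$ of hypothesis $0$ does not depend on $n$, and that of hypothesis $1$ converges to it. Both have the kernel $R$ by Proposition \ref{P1}, so their nonzero eigenvalues stay away from zero.

\emph{Step 2: reduction to deconvolution.} Let $J$ be the number of jumps of the compound Poisson part of $L^1$ on $[0,S_1]$. Let $N$ be the total number of jumps of the processes $L^l$ on $[0,\Lambda_{l1}S_1]$, $l\ge2$. Given $S_1$, these counts are independent Poisson variables with means $S_1$ and $\lambda S_1$, where $\lambda=\sum_{l\ge2}\Lambda_{l1}$. Hence, given $(N,J)$, the variable $S_1$ is Gamma with shape $\vartheta+N+J$ and rate $b=\vartheta+\lambda+1$.

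The $N$ jumps are distributed over the coordinates multinomially, with probabilities that do not involve $S_1$. The increments of $L^l$ over the rest of $[0,T_l]$ depend on the clock only through $S_2,\dots,S_r$. Therefore $(Z_2,\dots,Z_d)$ and $Z_1$ are independent given $(N,J)$. The law of $(N,J,Z_2,\dots,Z_d)$ is the same under both hypotheses. With $\mathbf F$ denoting the Fourier transform, the conditional characteristic function of $Z_1$ is
\[
(1+\Psi_*/b)^{-(\vartheta+N+J)}\,(\mathbf Ff_i)^J.
\]

Let $\eta$ be the probability law with $\mathbf F\eta=(1+\Psi_*/b)^{-\vartheta-1}$, and let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ be the squared Hellinger distance. If $J=0$, the two conditional laws agree. If $J\ge1$, they are the convolutions of $\eta*f_i^{*J}$ with a common law. Convolution does not increase $H$. Replacing the $J$ factors one at a time, we see that their distance is at most $J\,H(\eta*f_0,\eta*f_1)$. Discarding $(N,J)$ does not increase $H$ either. So the laws $\PP_0,\PP_1$ of $Z$ satisfy
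\begin{equation}\label{hell}
H^2(\PP_0,\PP_1)\le\E[J^2]\,H^2(\eta*f_0,\eta*f_1).
\end{equation}

\emph{Step 3: the Hellinger distance.} Put $w=\eta*\omega(\cdot/h)$, so that
\[
w(hy)=\frac1{2\pi}\int e^{-\ii vy}\,\mathbf F\eta(v/h)\,\mathbf F\omega(v)\,dv.
\]
We have $1+\Psi_*(u)/b\asymp(1+|u|)^\gamma$ and $|\Psi_*^{(j)}(u)|\le C_j(1+|u|)^{\gamma-j}$. Since $\gamma(\vartheta+1)=\tau$, it follows that
\[
\bigl|\partial_v^j[\mathbf F\eta(v/h)]\bigr|\le C_jh^\tau|v|^{-\tau-j}.
\]
The Schwartz function $\mathbf F\omega$ has a zero of order at least $Q\ge m+\tau$ at the origin. Hence the derivatives of orders $0,\dots,m$ of $\mathbf F\eta(v/h)\mathbf F\omega(v)$ have $L_1(\RR)$-norms at most $Ch^\tau$. Integration by parts gives $|w(hy)|\le Ch^\tau(1+|y|)^{-m}$.

The fixed density $\eta*f_0$ is positive and continuous, so it is bounded below on $[x_0-1,x_0+1]$. We use $(\sqrt f-\sqrt g)^2\le(f-g)^2/f$ on this interval and $(\sqrt f-\sqrt g)^2\le|f-g|$ outside it. This gives
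\[
H^2(\eta*f_0,\eta*f_1)\le C\epsilon^2h^{2s}\int w^2+\epsilon h^s\int_{|x|>1}|w|\le C\epsilon\bigl(h^{2s+2\tau+1}+h^{s+\tau+m}\bigr)\le\frac{C\epsilon}n.
\]
By (\ref{hell}), the total variation distance between $\PP_0^{\otimes n}$ and $\PP_1^{\otimes n}$ is at most $\sqrt n\,H(\PP_0,\PP_1)\le(C\epsilon)^{1/2}$. This is at most $1/2$ for small $\epsilon$. The two error probabilities of any test then add up to at least $1/2$ [see Tsybakov (2009), Chapter 2]. The theorem follows with $c_0=\epsilon/2$.\qed

\section{Auxiliary results}\label{AUX}

\subsection{Analytic continuation}

For one clock and a known L\'evy process, continuation from the range of the exponent is used in the same way by Sauri and Veraart (2015, Theorem 8).

\begin{lem}\label{L1}
\textup{(i)} If a holomorphic function on a product of planar domains vanishes on a product of uncountable sets, it vanishes identically.

\textup{(ii)} There is $\delta>0$ such that $\Psi_k(u)\in\CC_+$ for all $k$ and $0<u<\delta$.
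\end{lem}

\begin{proof}
An uncountable subset of a domain has a limit point in that domain. So (i) follows by applying the identity theorem to one variable at a time. For (ii), the law of $L_1^k$ is not a point mass. Hence its characteristic function has modulus less than one in a punctured neighborhood of zero.
\end{proof}

\subsection{Vector fields that annihilate a Laplace transform}

The next lemma is the central step of the paper. Recall the space $\GG$ defined by (\ref{field}).

\begin{lem}\label{L2}
Let $T\in[0,\infty)^d$ have mean $\one$ and a linked relation space $R$.

\textup{(i)} The constant elements of $\GG$ are the vectors in $R+\ii R$.

\textup{(ii)} Suppose that there is no counting clock, or that there is no unbalanced pair. Then all coordinates of every $a\in\GG$ are affine functions.

\textup{(iii)} If in addition $R$ is connected, every $a\in\GG$ is constant.
\end{lem}

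\begin{proof}
\emph{Step 1: two identities.} Write $a(z)=(a_1(z_1),\dots,a_d(z_d))$. If $a\in\GG$ and $a(\one)=0$, then (\ref{field}) with $z_l=1$ for $l\ne k$ gives $a_k\equiv0$, because $m_k>0$. So the map $a\mapsto a(\one)$ is injective and $\GG$ is finite-dimensional.

Differentiating (\ref{field}) with respect to $z_k$ gives
\begin{equation}\label{d1}
a_k'(z_k)\,m_k(z)=\E\bigl[T_k\,(a(z)\cdot T)\,e^{-z\cdot T}\bigr].
\end{equation}
The expectation is finite for $z\in(0,\infty)^d$. Multiplying by $\overline{a_k(z_k)}$ and summing, we get
\begin{equation}\label{d2}
\sum_k\overline{a_k(z_k)}\,a_k'(z_k)\,m_k(z)=\E\bigl[|a(z)\cdot T|^2e^{-z\cdot T}\bigr].
\end{equation}
For constant $a$ this forces $a\cdot T=0$ a.s. The converse is clear, and (i) follows.

For $c\in R$, define $\DD_ca=(c_1a_1',\dots,c_da_d')$. Multiplying (\ref{d1}) by $c_k$ and summing shows that $\DD_c$ maps $\GG$ into itself. These operators commute with each other. Fix $c^*\in R$ with no zero entry, and put $\DD=\DD_{c^*}$.

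\emph{Step 2: nonzero eigenvalues are real.} Suppose that $\DD$ has an eigenvalue $\lambda\ne0$. In the corresponding eigenspace choose a common eigenvector $a$ of all the $\DD_c$. Then
\[
a_k(z)=b_ke^{\lambda_kz},\qquad\lambda_k=\lambda/c_k^*.
\]
By (\ref{field}), the set $I=\{k:b_k\ne0\}$ has at least two elements. The right-hand side of (\ref{d2}) is strictly positive. Otherwise $a(z)\cdot T=0$ a.s., and (\ref{d1}) would give $a_k'(z_k)=0$ for all $k$. The left-hand side equals
\[
\sum_{k\in I}\lambda_k|a_k|^2m_k=\lambda\sum_{k\in I}|a_k|^2m_k/c_k^*.
\]
Hence $\lambda$ is real, and $\lambda_k>0$ for at least one $k\in I$.

\emph{Step 3: a nonzero eigenvalue requires a counting clock.} Take $k\in I$ with $\lambda_k>0$, and let $z_l\to0$ in (\ref{field}) for all $l\ne k$. With the integrable variable $V=-\sum_{l\ne k}b_lT_l/b_k$, we obtain
\[
\E\bigl[T_ke^{-z(T_k-\lambda_k)}\bigr]=\E\bigl[Ve^{-zT_k}\bigr],\qquad z>0.
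\]
Both sides are Laplace transforms of finite complex measures on $[-\lambda_k,\infty)$. Therefore $\E[T_k1_B(T_k-\lambda_k)]=\E[V1_B(T_k)]$ for every Borel set $B$. In particular,
\[
\PP(T_k\in B)=0\quad\Longrightarrow\quad\PP(T_k>0,\ T_k\in B+\lambda_k)=0.
\]
Starting from $B=(-\lambda_k,0)$ and iterating, we find that $T_k\in\{0,\lambda_k,2\lambda_k,\dots\}$ a.s. If $\PP(T_k=0)$ were zero, the same iteration started from $B=\{0\}$ would leave no mass at all. So $T_k$ is a counting clock.

\emph{Step 4: a nonzero eigenvalue requires an unbalanced pair.} Since $a$ is an eigenvector of $\DD_c$, we have $c_k\lambda_k=c_l\lambda_l$ for all $k,l\in I$ and $c\in R$. Thus distinct $k,l\in I$ form an unbalanced pair unless $\lambda_k+\lambda_l=0$. If $|I|\ge3$, two of the $\lambda_k$, $k\in I$, have the same sign, and we are done.

It remains to exclude $I=\{k,l\}$ with $\lambda_k+\lambda_l=0$. Letting $z\to0$ in (\ref{field}) gives $b_l=-b_k$. The left-hand side of (\ref{d2}) then tends to $(\lambda_k+\lambda_l)|b_k|^2=0$. By Fatou's lemma, $T_k=T_l$ a.s. Hence $m_k=m_l$, and (\ref{field}) becomes $a_k(z_k)+a_l(z_l)=0$. This makes $a_k$ constant, a contradiction.

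\emph{Step 5: proof of \textup{(ii)}.} By Steps 3 and 4, under either hypothesis $\DD$ has no nonzero eigenvalue. So it is nilpotent. Introduce the real matrices
\[
\Sigma=\E\bigl[TT^\top e^{-\one\cdot T}\bigr],\qquad\Gamma=\operatorname{diag}\bigl(c_k^*/m_k(\one)\bigr).
\]
The first is positive semidefinite and the second is invertible. By (\ref{d1}), $(\DD a)(\one)=\Gamma\Sigma\,a(\one)$ for every $a\in\GG$. Suppose that $\DD^3a=0$, and put $x=a(\one)$ and $y=\Gamma\Sigma x$. Then
\[
y^*\Sigma y=x^*\Gamma^{-1}(\Gamma\Sigma)^3x=0,
\]
so $\Sigma y=0$. Thus $(\DD^2a)(\one)=0$, and $\DD^2a=0$ by Step 1. We have shown that $\ker\DD^3=\ker\DD^2$. For a nilpotent operator this means $\DD^2=0$, that is, $a_k''=0$ for all $a\in\GG$ and all $k$.

\emph{Step 6: proof of \textup{(iii)}.} The real and imaginary parts of an element of $\GG$ belong to $\GG$, so let $a$ be real. Denote the slope of $a_k$ by $\beta_k$. For $c\in R$, the element $\DD_ca=(\beta_kc_k)_k$ is constant, and so it lies in $R$. Hence $R$ is invariant under $\operatorname{diag}(\beta_k)$. It is therefore the direct sum of its intersections with the eigenspaces of this matrix, which are coordinate subspaces. Since $R$ is connected, all $\beta_k$ are equal. If their common value were nonzero, all terms of (\ref{field}) would have the same strict sign for large $z_1,\dots,z_d$. So $a$ is constant.
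\end{proof}

\subsection{Moment bounds}

\begin{lem}\label{L3}
The following bounds hold uniformly over $\mathfrak M_r$.

\textup{(i)} The variables $Z_l$ and $X_l$, and $Z_1X_l$ for $l\ge2$, have fourth moments at most $C$. For every measurable $f$ with $\E|f(Z)|^4<\infty$,
\[
\E\bigl|\E_nf(Z)-\E f(Z)\bigr|^2\le Cn^{-1}\bigl(\E|f(Z)|^4\bigr)^{1/2}.
\]

\textup{(ii)} For $l\ge2$ and every measurable $f\ge0$,
\[
\E\bigl[(Z_1^2+X_l^2)f(Z_1)\bigr]\le C\int_\RR f(x)\,dx,\qquad\int_\RR\bigl|\E[X_le^{\ii uZ_1}]\bigr|^2du\le C.
\]
\end{lem}

\begin{proof}
(i) The cumulants of $L_t^l$ are linear in $t$. So (AL1) gives $\E|L_t^l|^j\le C(1+t)^j$ for $j\le8$. The moment bounds follow by conditioning on $T$ and using $\E|T|^{12}\le D$.

Given $\mathcal T$, the $Z^{(j)}$ are independent, and the law of $Z^{(j)}$ depends only on $T^{(j)}$. For $i\ne j$, the covariance of $f(Z^{(i)})$ and $f(Z^{(j)})$ therefore equals that of their conditional means, which are functions of $T^{(i)}$ and $T^{(j)}$. The inequality of Davydov (1968) states that $|\operatorname{Cov}(\xi,\xi')|\le C\alpha^{1/2}(\E|\xi|^4\,\E|\xi'|^4)^{1/4}$, where $\alpha$ is the mixing coefficient between $\xi$ and $\xi'$. Summing over $i,j$ and using (AT1) gives the claim.

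(ii) By (AL2), $\int e^{-t\Ree\Psi_1(u)}du\le C(1+t^{-1/\gamma})$. Both $\psi_1'$ and $\psi_1''$ are bounded. Fourier inversion of $e^{t\psi_1}$ and of its second derivative shows that $L_t^1$ has a density $q_t$ with
\[
q_t(x)\le C(1+t^{-1/\gamma}),\qquad x^2q_t(x)\le C(1+t)^2(1+t^{-1/\gamma}).
\]
Also $\E[X_l^2\mid T]\le C(1+|T|)^4$. By conditional independence,
\[
\E\bigl[(Z_1^2+X_l^2)f(Z_1)\bigr]\le C\,\E\bigl[(1+|T|)^4(1+T_1^{-1/\gamma})\bigr]\int f.
\]
The last expectation is bounded, by (AT1) and the Cauchy--Schwarz inequality. In particular, $|\E[X_lg(Z_1)]|\le C\|g\|_{L_2(\RR)}$ for all $g\in L_2(\RR)$. So the signed measure $\E[X_l;Z_1\in dx]$ has a density of $L_2$-norm at most $C$, and Plancherel's theorem gives the second bound.
\end{proof}

\end{document}
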